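\documentclass[10pt]{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title[Efficient pathwise LSE for SPDEs]{Efficient pathwise least-squares estimation for linear SPDEs with additive fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the drift parameter of a diagonalizable linear SPDE with additive fractional noise from a growing number of Fourier modes, observed on a fixed time interval. The Hurst index $H\in(0,1)$ and the deterministic initial condition are arbitrary, and the eigenvalues need not have power growth. For the pathwise least-squares estimator of K\v r\'i\v z and \v Snup\'arkov\'a we find necessary and sufficient conditions for consistency and for asymptotic normality. Their conjecture on asymptotic normality turns out to be true for $H\le 1/2$ and for the diffusivity of the heat equation, but false in general. We then construct a pathwise generalized least-squares estimator that is strongly consistent whenever any consistent estimator exists. It is asymptotically normal and attains the local asymptotic minimax bound for every $H$. It also tolerates observation errors and an unknown nonlinear term in the drift.
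\end{abstract}

\maketitle

\section{Introduction}

The drift of a parabolic SPDE can often be recovered on a fixed time interval, provided that more and more Fourier modes of the solution are observed. For noise that is white in time, Huebner and Rozovskii \cite{HR} determined exactly when this is possible. In that case least squares and maximum likelihood lead to the same estimator.

For noise that is fractional in time the two methods differ. Cialenco, Lototsky and Posp\'i\v sil \cite{CLP} gave a necessary and sufficient condition for strong consistency and asymptotic normality of the maximum likelihood estimator (MLE). They assume $H\ge1/2$ and a zero initial condition. Their estimator involves singular integral transforms of the trajectories, and they point out that it is hard to implement. The weighted minimum-contrast estimator of K\v r\'i\v z \cite{K} needs only Riemann integrals and covers all $H$. Its theory concerns equations with a single operator, and its rate deteriorates for $H\ge 3/4$.

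K\v r\'i\v z and \v Snup\'arkov\'a \cite{KS} introduced the pathwise least-squares estimator (pathwise LSE), a computable spectral version of the Skorokhod-type estimator studied in \cite{HNZ}. Their main result \cite[Theorem 5.3]{KS} is its strong consistency, with a comparison of its error to that of the Skorokhod-type (theoretical) LSE. The hypotheses are a zero initial condition, power growth of the eigenvalues, two further spectral conditions and strong consistency of the theoretical LSE. They conjecture that the estimator is asymptotically normal. A related fixed-point estimator for copies of a scalar equation is studied in \cite{Marie}.

We improve this theorem in two steps, for all $H\in(0,1)$ and all deterministic initial conditions, and assuming of the eigenvalues only the usual existence condition. First, we determine exactly when the pathwise LSE is consistent and find its limit law in every such case (Theorem \ref{thm:LSE}). This settles the conjecture. The limit is normal if and only if an explicit series diverges, which is automatic for $H\le1/2$. The series converges, and the limit is not normal, for the mean-reversion rate of the three-dimensional heat equation with $5/8<H\le3/4$.

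Second, we remove the losses that this analysis reveals. We construct a pathwise generalized least-squares estimator (pathwise GLSE) from finitely many increments and Riemann integrals of each mode. It is strongly consistent and asymptotically normal as soon as the explicit sequence $I_N$ in \eqref{eq:I} diverges, and its asymptotic variance is $1/I_N$ (Theorem \ref{thm:main}). Neither the condition nor the variance can be improved by any estimator (Theorem \ref{thm:opt}). For the heat equation in dimension $d$, the diffusivity is thus estimated at the rate $N^{-1/2-1/d}$ for every $H$, whereas \cite{K,KS} obtain $N^{-1/2-4(1-H)/d}$ for $H>3/4$. The mean-reversion rate is estimated consistently for all $d\ge2$, whereas \cite{KS} needs $d\ge3$, and $d\ge4$ if $H>3/4$. Compared with \cite{CLP}, the result adds the range $H<1/2$, the exact contribution of the initial condition, the minimax bound and stability under perturbations of the data. The stability also covers semilinear equations, a problem raised in \cite{KS}.

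Several ideas come from earlier work. The new estimator combines Aitken's weighting \cite{Aitken} with the implicit compensation of \cite{KS}. The information $1/(2\mu)$ per unit time in a fractional Ornstein--Uhlenbeck process with drift $\mu$ is familiar from long-time asymptotics \cite{KLB,BK}; see also \cite{LNT}. We need to know that a finite time grid retains it, and we prove this by a Christoffel-function argument in the spirit of \cite{MNT}. Splitting a semilinear solution into a linear part and a smoother remainder is the method of \cite{CGH,PS}.

Section \ref{s:setup} describes the model and Section \ref{s:der} the estimators. Section \ref{s:mode} contains the analysis of a single mode. The limit theorems and the lower bounds are proved in Section \ref{s:asym}, and robustness is treated in Section \ref{s:rob}. Section \ref{s:concl} concludes. Standard facts about Gaussian quadratic forms are collected in the Appendix.

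\section{Problem setup}\label{s:setup}

\subsection{The model}
Let $B^H$ be a cylindrical fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$ on a separable Hilbert space $V$, and let
\[
\d X(t)=(\lambda A+B)X(t)\d t+\d B^H(t),\qquad X(0)=X_0,
\]
with unknown $\lambda>0$. We assume that $Ae_k=-\alpha_ke_k$ and $Be_k=-\beta_ke_k$ for an orthonormal basis $\{e_k\}$, where $\alpha_k>0$ and $\beta_k\ge0$. (Modes with $\alpha_k=0$ carry no information and can be discarded.) Put
\[
\mu_k(\Lambda)=\alpha_k\Lambda+\beta_k,\qquad \mu_k=\mu_k(\lambda).
\]
The Fourier modes solve
\begin{equation}\label{eq:modes}
\d x_k(t)=-\mu_kx_k(t)\d t+\d B_k^H(t),\qquad x_k(0)=\xi_k,
\end{equation}
with independent scalar fBms $B^H_k$. The $\xi_k$ may be any real numbers. We have
\[
x_k(t)=\xi_k\e^{-\mu_kt}+z_k(t),\qquad z_k(t)=\int_0^t\e^{-\mu_k(t-s)}\d B^H_k(s).
\]
Our only standing assumption is the existence condition used in \cite{CLP,KS}:
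\begin{equation}\label{eq:exist}
\sum_{k=1}^\infty(1+\mu_k)^{-\gamma}<\infty\quad\text{for some }\gamma>0 .
\end{equation}
In particular $\mu_k\to\infty$. Note also that $\alpha_k\le\mu_k/\lambda$.

We write $a\simeq b$ if $a/b\to1$, $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants never depend on $k$ or $N$. Set
\[
a_H=H\Gamma(2H),\qquad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi},\qquad \kappa_H=\frac1{4\pi c_H},\qquad p=(2H-1)_+ .
\]
The stationary fractional Ornstein--Uhlenbeck process with unit drift has variance $a_H$ and spectral density $f(\omega)=c_H|\omega|^{1-2H}/(1+\omega^2)$, see \cite{CKM}.

\subsection{Statistical problem}
We observe $x_1,\dots,x_N$ on $[0,T]$. The index $H$ is known, $T$ is fixed and $N\to\infty$. Let $\P_\Lambda$ be the law of the whole sequence of modes when the parameter equals $\Lambda$, and let $\P^N_\Lambda$ be the law of the first $N$ modes. The central quantity is
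\begin{equation}\label{eq:I}
I_N=\sum_{k=1}^N\alpha_k^2\,i_k,\qquad i_k=\frac{T}{2\mu_k}+\kappa_H\,\xi_k^2\,\mu_k^{2H-2}.
\end{equation}
Whether $I_\infty=\lim I_N$ is finite does not depend on $\lambda$.

\section{Derivation of the estimators}\label{s:der}

In this section and the next, $b$ is a scalar fBm and $z(t)=\int_0^t\e^{-\mu(t-s)}\d b(s)$ with $\mu>0$.

\subsection{Pathwise LSE}
We recall the construction of \cite{KS}. The compensation is
$\Delta(\mu)=\E\big[\frac12z^2(T)+\mu\int_0^Tz^2\d t\big]$. By \cite[(13)]{KS},
\begin{equation}\label{eq:Dprime}
\Delta'(\mu)=H(1-2H)\int_0^T\e^{-\mu s}s^{2H-1}(T-s)\d s .
\end{equation}
The pathwise LSE $\tilde\lambda_N$ is the largest positive zero of
\[
\Psi_N(\Lambda)=\sum_{k=1}^N\alpha_k\Big[\frac{x_k^2(T)-x_k^2(0)}2+\mu_k(\Lambda)\int_0^Tx_k^2\d t-\Delta(\mu_k(\Lambda))\Big],
\]
and $\tilde\lambda_N=0$ if there is no such zero. The theoretical LSE is $\hat\lambda_N=\lambda-C_N/D_N$, where
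\[
C_N=\Psi_N(\lambda),\qquad D_N=\sum_{k=1}^N\alpha_k^2\int_0^Tx_k^2\d t .
\]

\subsection{Pathwise GLSE}
The pathwise LSE weights the residuals as though the noise were white. To account for its correlation, divide $[0,T]$ at the points $t_j=jT/n$. For a path $x$ define vectors in $\R^n$ by
\[
(\delta x)_j=x(t_j)-x(t_{j-1}),\qquad (Ux)_j=\int_{t_{j-1}}^{t_j}x(t)\d t .
\]
The covariance matrix of $\delta b$ is
\[
(\Sigma_n)_{ij}=\tfrac12(T/n)^{2H}\big(|i-j+1|^{2H}-2|i-j|^{2H}+|i-j-1|^{2H}\big).
\]
Put $\langle u,v\rangle_n=u^\top\Sigma_n^{-1}v$ and $|u|_n^2=\langle u,u\rangle_n$. For the $k$-th mode we use $n=n_k$, where the $n_k$ are any positive integers with
\begin{equation}\label{eq:nk}
n_k/(\alpha_k+\beta_k)\to\infty .
\end{equation}
This choice requires no knowledge of $\lambda$, and it gives $n_k/\mu_k\to\infty$.

Integration of \eqref{eq:modes} yields the exact regression
\[
\delta x_k=-\mu_kUx_k+\delta B^H_k .
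\]
The regressor is correlated with the noise, so the normal equation of generalized least squares is biased. Its bias is given by
\[
\Delta_n(\mu)=\E\langle Uz,\delta b\rangle_n ,
\]
a deterministic function that can be evaluated from
\[
\E z(t)b(s)=H\int_0^t\e^{-\mu(t-r)}\big(r^{2H-1}+\operatorname{sgn}(s-r)|s-r|^{2H-1}\big)\d r .
\]
We define the \emph{pathwise GLSE} $\lambda_N^*$ as the largest positive zero of
\begin{equation}\label{eq:GLSE}
\Psi^*_N(\Lambda)=\sum_{k=1}^N\alpha_k\Big[\big\langle Ux_k,\ \delta x_k+\mu_k(\Lambda)Ux_k\big\rangle_{n_k}-\Delta_{n_k}(\mu_k(\Lambda))\Big],
\end{equation}
and set $\lambda^*_N=0$ if no such zero exists. We also write
\[
C_N^*=\Psi^*_N(\lambda),\qquad D_N^*=\sum_{k=1}^N\alpha_k^2|Ux_k|^2_{n_k}.
\]
The data enter \eqref{eq:GLSE} through two quadratic functionals, both continuous in the uniform norm.

\section{Information in a single mode}\label{s:mode}

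For a function $\varphi$ of bounded variation, with compact support or exponential decay, let $W(\varphi)=\int\varphi\d b$ and $\hat\varphi(\omega)=\int\e^{-i\omega t}\varphi(t)\d t$. By \cite{PT},
\begin{equation}\label{eq:norm}
\|\varphi\|_H^2:=\E|W(\varphi)|^2=c_H\int_\R|\hat\varphi(\omega)|^2|\omega|^{1-2H}\d\omega .
\end{equation}
Let $\cH$ be the completion in this norm of the real functions of bounded variation supported in $[0,T]$. Step functions are dense in $\cH$. Let $\mathcal S_n$ be the span of the indicators of the cells $[t_{j-1},t_j)$, and let $P_n$ be the orthogonal projection of $\cH$ onto $\mathcal S_n$. The Gram matrix of these indicators is $\Sigma_n$. Hence, for any orthonormal basis $\varphi_1,\dots,\varphi_n$ of $\mathcal S_n$,
\begin{equation}\label{eq:basis}
\langle Ux,\delta y\rangle_n=\sum_{j=1}^n\int\varphi_jx\d t\int\varphi_j\d y,\qquad |Ux|_n^2=\sum_{j=1}^n\Big(\int\varphi_jx\d t\Big)^2 .
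\end{equation}
Define
\[
(L_\mu\varphi)(s)=1_{[0,T]}(s)\int_s^T\e^{-\mu(t-s)}\varphi(t)\d t .
\]
By Fubini's theorem $\int_0^T\varphi z\d t=W(L_\mu\varphi)$, and therefore
\begin{equation}\label{eq:trace}
\Delta_n(\mu)=\tr(L_\mu P_n).
\end{equation}

\begin{Lemma}\label{lem:L}
The operator $L_\mu$ is bounded on $\cH$, and $\|L_\mu^m\|\le C\min(\mu^{-m},T^m/m!)$ for all $m\in\N$, where $C$ depends only on $H$. Moreover, $\frac{\d}{\d\mu}L_\mu=-L_\mu^2$.
\end{Lemma}

\begin{proof}
We have $L_\mu^m\varphi=1_{[0,\infty)}\cdot(g_m*\varphi)$ with $g_m(s)=\e^{\mu s}|s|^{m-1}1_{[-T,0]}(s)/(m-1)!$. By \eqref{eq:norm}, convolution with $g_m$ has norm at most $\|g_m\|_{L^1}\le\min(\mu^{-m},T^m/m!)$. On the Fourier side, multiplication by $1_{[0,\infty)}$ is a linear combination of the identity and the Hilbert transform. The latter is bounded on $L^2(|\omega|^{1-2H}\d\omega)$, because $|1-2H|<1$ makes this an $A_2$ weight \cite{HMW}. The last claim follows from the resolvent identity $L_\mu-L_\nu=(\nu-\mu)L_\mu L_\nu$.
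\end{proof}

The next proposition is the key estimate. It says that the grid loses asymptotically no information, either in the random part of a mode or in its initial condition.

\begin{Proposition}\label{prop:info}
The operator $L_\mu$ is Hilbert--Schmidt, and there is $\psi_\mu\in\cH$ with $\langle\psi_\mu,\varphi\rangle_H=\int_0^T\e^{-\mu t}\varphi(t)\d t$. If $\mu\to\infty$ and $n/\mu\to\infty$, then
\[
\|L_\mu\|_\HS^2\simeq\|L_\mu P_n\|_\HS^2\simeq\frac T{2\mu},\qquad
\|\psi_\mu\|_H^2\simeq\|P_n\psi_\mu\|_H^2\simeq\kappa_H\mu^{2H-2}.
\]
\end{Proposition}

\begin{proof}
The map $\varphi\mapsto\mu^{-H}\varphi(\cdot/\mu)$ is an isometry onto the corresponding space over $[0,\tau]$, where $\tau=\mu T$. It transforms $L_\mu$ into $\mu^{-1}L_1$ and $\psi_\mu$ into $\mu^{H-1}\psi_1$. We therefore work on $[0,\tau]$ with $L=L_1$, $\psi=\psi_1$ and mesh $h=\tau/n$. As $\tau\to\infty$ and $h\to0$, we have to show that
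\[
\|\psi\|_H^2,\ \|P_n\psi\|_H^2\to\kappa_H,\qquad \|L\|^2_\HS/\tau,\ \|LP_n\|_\HS^2/\tau\to1/2 .
\]

\emph{Step 1: the vector $\psi$.} For a compactly supported step function $\varphi$ on $[0,\infty)$ put
\[
g_\varphi(\zeta)=\zeta^{1/2-H}\int_0^\infty\e^{-\zeta t}\varphi(t)\d t,\qquad\operatorname{Re}\zeta>0 .
\]
This function belongs to the Hardy space $\mathbb H^2$ of the half-plane, and $\|\varphi\|_H^2=c_H\int|g_\varphi(i\omega)|^2\d\omega$. Every $g\in\mathbb H^2$ satisfies $|g(1)|^2\le(4\pi)^{-1}\int|g(i\omega)|^2\d\omega$, with equality for $g(\zeta)=1/(1+\zeta)$. Thus
\begin{equation}\label{eq:kappa}
\Big|\int_0^\infty\e^{-t}\varphi(t)\d t\Big|^2\le\kappa_H\|\varphi\|_H^2 .
\end{equation}
Hence $\psi$ exists and $\|\psi\|_H^2\le\kappa_H$.

The functions $g_\varphi$, with complex $\varphi$, form a linear space that is invariant under multiplication by $\e^{-t\zeta}$, $t\ge0$. It contains the outer function $\zeta^{-1/2-H}(1-\e^{-\zeta})$, so it is dense in $\mathbb H^2$ by the Beurling--Lax theorem \cite{Lax}. The constant in \eqref{eq:kappa} is therefore sharp. Separating real and imaginary parts shows that it is sharp for real $\varphi$ as well. Fix a nearly extremal real step function. For large $\tau$ it is supported in $[0,\tau]$, and moving its jumps to the grid changes it by $O(h^H)$ in norm. Consequently $\liminf\|P_n\psi\|_H^2\ge\kappa_H$.

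\emph{Step 2: reduction to a pointwise problem.} Let $(\bar L\varphi)(s)=\int_s^\infty\e^{-(t-s)}\varphi(t)\d t$ for all $s\in\R$. Then
\[
\|\bar L\varphi\|_H^2=\int|\hat\varphi|^2f\d\omega,\qquad(\bar L\varphi-L\varphi)(s)=\langle\psi,\varphi\rangle_H\,\e^s1_{(-\infty,0)}(s).
\]
The difference $\bar L-L$ has rank one and norm at most $(\kappa_Ha_H)^{1/2}$, so we may replace $L$ by $\bar L$. Let $P$ be $\Id$ or $P_n$, and let $\{\varphi_j\}$ be an orthonormal basis of its range consisting of step functions. Then
\begin{equation}\label{eq:Chr}
\|\bar LP\|_\HS^2=\int K_P(\omega)f(\omega)\d\omega,\qquad K_P(\omega)=\sum_j|\hat\varphi_j(\omega)|^2=\sup_{\varphi}\frac{|\hat\varphi(\omega)|^2}{\|\varphi\|_H^2}.
\end{equation}
The supremum is over non-zero complex linear combinations of the $\varphi_j$.

\emph{Step 3: upper bound.} If $\varphi$ is supported in $[0,\tau]$, then $2\pi\hat\varphi=\hat\varphi*\hat1_{[0,\tau]}$. The Cauchy--Schwarz inequality with the weight in \eqref{eq:norm} gives, for $\omega\ne0$,
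\[
c_H|\omega|^{1-2H}K_\Id(\omega)\le\frac1{\pi^2}\int\Big|\frac\eta\omega\Big|^{2H-1}\frac{\sin^2(\tau(\omega-\eta)/2)}{(\omega-\eta)^2}\d\eta=\frac\tau{2\pi}\Theta(\tau|\omega|),
\]
where
\[
\Theta(r)=\int|1-v|^{2H-1}\frac{2\sin^2(rv/2)}{\pi rv^2}\d v=r^{1-2H}\int|r-w|^{2H-1}\frac{2\sin^2(w/2)}{\pi w^2}\d w .
\]
The Fej\'er kernel in the first integral is a probability density bounded by $2/(\pi rv^2)$. Since $|2H-1|<1$, it follows that $\Theta(r)\to1$ as $r\to\infty$. The second integral is locally bounded in $r\ge0$, so $\Theta(r)\lesssim1+r^{-p}$. As $p<1$, the operator $\bar L$ is Hilbert--Schmidt for every $\tau$. By dominated convergence,
\[
\limsup\frac{\|\bar L\|_\HS^2}\tau\le\frac1{2\pi}\int\frac{\d\omega}{1+\omega^2}=\frac12 .
\]

\emph{Step 4: lower bound.} Fix $\omega\ne0$ and put $\theta=\omega h$. In \eqref{eq:Chr} take $\varphi=\sum_{j=0}^{n-1}\e^{ij\theta}1_{[jh,(j+1)h)}$. Then $|\hat\varphi(\omega)|=n|\int_0^h\e^{-i\omega t}\d t|\simeq\tau$. Periodization of \eqref{eq:norm} gives
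\[
\|\varphi\|_H^2=2\pi nh^{2H}\int_{\theta-\pi}^{\theta+\pi}\Phi_n(\theta-u)s_H(u)\d u ,
\]
where
\begin{equation}\label{eq:fgn}
\Phi_n(v)=\frac{\sin^2(nv/2)}{2\pi n\sin^2(v/2)},\qquad s_H(u)=2c_H(1-\cos u)\sum_{m\in\mathbb Z}|u+2\pi m|^{-1-2H}.
\end{equation}
On $[-\pi,\pi]$, the kernel $\Phi_n$ is a probability density bounded by $\pi/(2nv^2)$. Further, $s_H(u)\simeq c_H|u|^{1-2H}$ as $u\to0$, and $s_H(u)\lesssim|u|^{1-2H}$ on $[-4,4]$. For $\epsilon\in(0,1/2)$, the region $|u-\theta|\le\epsilon|\theta|$ contributes at most $(1+C\epsilon+o(1))c_H|\theta|^{1-2H}$ to the integral. The rest contributes at most
\[
\frac Cn\int_{|u-\theta|>\epsilon|\theta|}\frac{|u|^{1-2H}}{(u-\theta)^2}\d u=\frac{C_\epsilon}{n|\theta|}|\theta|^{1-2H},
\]
and $n|\theta|=\tau|\omega|\to\infty$. Hence $\|\varphi\|_H^2\le(1+o(1))2\pi\tau c_H|\omega|^{1-2H}$, so that
\[
\liminf\frac{K_{P_n}(\omega)f(\omega)}\tau\ge\frac1{2\pi(1+\omega^2)} .
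\]
Fatou's lemma gives $\liminf\|\bar LP_n\|_\HS^2/\tau\ge1/2$. Since $\|\bar LP_n\|_\HS\le\|\bar L\|_\HS$, the proof is complete.
\end{proof}

The operator $L_\mu^2$ is of trace class, and its spectral radius is zero by Lemma \ref{lem:L}. By Lidskii's theorem \cite{Simon} the trace is the sum of the eigenvalues, so
\begin{equation}\label{eq:Lidskii}
\tr L_\mu^2=0 .
\end{equation}
This identity makes the compensation almost constant.

\begin{Lemma}\label{lem:comp}
For each $n$, the functions $\Delta_n$ and $\Delta_n'$ are bounded on $(0,\infty)$. If $\mu\to\infty$ and $n/\mu\to\infty$, then $\sup_{\nu\ge\mu/2}|\Delta_n'(\nu)|=o(1/\mu)$.
\end{Lemma}

\begin{proof}
Boundedness follows from \eqref{eq:trace} and Lemma \ref{lem:L}. By \eqref{eq:Lidskii},
\[
|\Delta_n'(\nu)|=|\tr(L_\nu^2P_n)|=|\tr(L_\nu^2(\Id-P_n))|\le\|L_\nu\|_\HS\big(\|L_\nu\|^2_\HS-\|L_\nu P_n\|_\HS^2\big)^{1/2}.
\]
Fix $K>1$. By Proposition \ref{prop:info}, the right-hand side is $o(1/\mu)$ uniformly for $\nu\in[\mu/2,K\mu]$. For $\nu\ge K\mu$ and large $\mu$ it is at most $\|L_\nu\|_\HS^2\le T/(K\mu)$. Now let $K\to\infty$.
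\end{proof}

In particular, $\Psi^*_N(\Lambda)-\Lambda D_N^*$ is bounded. As $D_N^*>0$ almost surely, $\Psi_N^*$ has a largest positive zero whenever it has a positive zero.

\section{Strong consistency and limit distributions}\label{s:asym}

We use repeatedly the Stolz--Ces\`aro theorem: asymptotic relations between positive terms pass to the partial sums if these diverge.

\subsection{Asymptotics of pathwise LSE}
Write $C_N=\sum_{k\le N}\alpha_kF_k$. Substituting $x_k=\xi_k\e^{-\mu_kt}+z_k$ and integrating by parts, we get
\begin{equation}\label{eq:F}
F_k=\xi_k\int_0^T\e^{-\mu_kt}\d B_k^H(t)+\Big[\frac{z_k^2(T)}2+\mu_k\int_0^Tz_k^2\d t-\Delta(\mu_k)\Big].
\end{equation}
The two terms are centered and lie in the first and the second Wiener chaos, respectively. Put $v_k=\var F_k>0$ and
\[
\sigma_N^2=\sum_{k=1}^N\alpha_k^2v_k,\qquad J_N=\sum_{k=1}^N\alpha_k^2j_k,\qquad j_k=\frac{2HTa_H}{\mu_k^{2H}}+\frac{\xi_k^2}{2\mu_k}.
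\]
Let
\[
q_H(\tau)=\begin{cases}4\pi\tau\int f^2\d\omega,&H<3/4,\\[1mm] \frac9{16}\tau\log\tau,&H=3/4,\\[1mm] \frac{2H^2(2H-1)}{4H-3}\tau^{4H-2},&H>3/4.\end{cases}
\]
As in Lemma \ref{lem:Gauss}, $[Y]$ denotes the operator norm of the quadratic part of $Y$. For $\xi_k=0$, the asymptotics of the mean and the variance in the next lemma are those of \cite{HNZ,KS}.

\begin{Lemma}\label{lem:mom}
As $k\to\infty$, almost surely,
\[
\int_0^Tx_k^2\d t\simeq\E\int_0^Tx_k^2\d t\simeq\frac{Ta_H}{\mu_k^{2H}}+\frac{\xi_k^2}{2\mu_k}.
\]
Moreover,
\[
v_k\simeq\frac{q_H(\mu_kT)}{\mu_k^{4H}}+\frac{a_H\xi_k^2}{\mu_k^{2H}},\qquad [F_k]\lesssim\mu_k^{-\min(1,2H)} .
\]
\end{Lemma}

\begin{proof}
By self-similarity, $z_k$ has the law of $\mu_k^{-H}\bar z(\mu_k\,\cdot)$. Here $\bar z(t)=y(t)-\e^{-t}y(0)$, and $y$ is stationary with spectral density $f$ and covariance $r$. The variables $\bar z^2(\tau)$ and $\int_0^\tau(\bar z^2-y^2)\d t$ are bounded in $L^2(\Omega)$ uniformly in $\tau$. This gives the asymptotics of the mean. Next,
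\[
\var\int_0^\tau y^2\d t=4\int_0^\tau(\tau-t)r^2(t)\d t\simeq q_H(\tau).
\]
For $H<3/4$ this follows from Plancherel's theorem. For $H\ge3/4$ it follows from $r(t)\simeq H(2H-1)t^{2H-2}$ \cite[Theorem 2.3]{CKM}. The first term of \eqref{eq:F} has variance $\xi_k^2\,\E z_k^2(T)$ by time reversal, and $\E z_k^2(T)\simeq a_H\mu_k^{-2H}$. This proves the formula for $v_k$.

Let $R_k$ be the covariance operator of $z_k$ in $L^2(0,T)$, so that $\langle R_k\varphi,\varphi\rangle_{L^2}=\|L_{\mu_k}\varphi\|_H^2$. If $H\ge1/2$, then $\|\varphi\|_H\lesssim\|\varphi\|_{L^2}$, and Lemma \ref{lem:L} gives $\|R_k\|\lesssim\mu_k^{-2}$. If $H<1/2$, the proof of that lemma with the kernel $\e^{\mu_ks}1_{(-\infty,0]}(s)$ gives
\[
\|R_k\|\lesssim\sup_\omega\frac{|\omega|^{1-2H}}{\mu_k^2+\omega^2}\lesssim\mu_k^{-1-2H}.
\]
The bound on $[F_k]\le\frac12\E z_k^2(T)+\mu_k\|R_k\|$ follows.

Finally, put $Y_k=\int_0^Tx_k^2\d t\big/\E\int_0^Tx_k^2\d t-1$. By Lemma \ref{lem:Gauss}(c),
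\[
\E Y_k^2\lesssim\mu_k^{2H}\|R_k\|\lesssim\mu_k^{-\min(1,2-2H)}.
\]
By Lemma \ref{lem:Gauss}(b) and \eqref{eq:exist}, $\sum_k\E|Y_k|^m<\infty$ for large $m$. Hence $Y_k\to0$ almost surely.
\end{proof}

\begin{Theorem}\label{thm:LSE}
Let $H\in(0,1)$ and let the $\xi_k$ be arbitrary.
\begin{itemize}
\item[(i)] $\tilde\lambda_N\to\lambda$ in probability if and only if $\sigma_N/J_N\to0$.
\item[(ii)] Strong consistency of $\tilde\lambda_N$, strong consistency of $\hat\lambda_N$, and almost sure convergence $C_N/J_N\to0$ are equivalent. For $H\ge1/2$ they hold if and only if $J_\infty=\infty$. For $H<1/2$ they hold if $J_\infty=\infty$ and $\sum_k\alpha_k^2v_k/J_k^2<\infty$.
\item[(iii)] Let $\sigma_N/J_N\to0$. If $\sigma_\infty=\infty$, which is automatic for $H\le1/2$, then
\[
\frac{J_N}{\sigma_N}(\tilde\lambda_N-\lambda)\xrightarrow{d}\mathcal N(0,1).
\]
If $\sigma_\infty<\infty$, then $J_N(\tilde\lambda_N-\lambda)$ converges almost surely to a non-Gaussian random variable. In this case no deterministic centering and scaling of $\tilde\lambda_N$ has a non-degenerate normal limit.
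\end{itemize}
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:Gauss}(b), $C_N/J_N\to0$ in probability if and only if $\sigma_N/J_N\to0$. Either statement forces $J_\infty=\infty$, since $\sigma_N\ge\sigma_1>0$. We have
\[
\Psi_N'(\Lambda)=D_N-\sum_{k=1}^N\alpha_k^2\Delta'(\mu_k(\Lambda)),\qquad \E D_N\asymp J_N .
\]
By \eqref{eq:Dprime}, $\mu^{2H}\Delta'(\mu)$ is bounded and tends to $(1-2H)Ta_H$ as $\mu\to\infty$.

Suppose that $J_\infty=\infty$. If $|\Lambda-\lambda|\le\epsilon\lambda$, then $|\mu_k(\Lambda)/\mu_k-1|\le\epsilon$ for all $k$. Lemma \ref{lem:mom} therefore shows that, almost surely, $D_N\simeq\E D_N$ and
\begin{equation}\label{eq:slope}
\limsup_{N\to\infty}\sup_{|\Lambda-\lambda|\le\epsilon\lambda}\Big|\frac{\Psi_N'(\Lambda)}{J_N}-1\Big|\le C\epsilon,\qquad0<\epsilon\le1/2 .
\end{equation}
For small $\epsilon$ and large $N$ we thus have $\Psi_N'\ge J_N/2$ on this interval. By \eqref{eq:Dprime}, $\Psi_N$ is increasing if $H\ge1/2$ and convex if $H<1/2$, so it keeps increasing to the right of the interval. Whenever $|C_N|<\epsilon\lambda J_N/2$, the largest zero of $\Psi_N$ therefore lies in the interval. If $C_N/J_N\to0$ in probability or almost surely, the mean value theorem and \eqref{eq:slope} now give
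\begin{equation}\label{eq:lin}
\tilde\lambda_N-\lambda=-(1+o(1))\,C_N/J_N ,
\end{equation}
with $o(1)$ in the same sense.

Conversely, if $\tilde\lambda_N\in[\lambda/2,2\lambda]$, then $\Psi_N(\tilde\lambda_N)=0$ and
\[
|C_N|/J_N\lesssim|\tilde\lambda_N-\lambda|\,(D_N/J_N+1).
\]
The sequence $D_N/J_N$ is bounded in $L^1(\Omega)$, so consistency implies $C_N/J_N\to0$ in probability. This proves (i). It also gives $J_\infty=\infty$, so $D_N/J_N$ is almost surely bounded, and strong consistency implies $C_N/J_N\to0$ almost surely. The same reasoning applies to $\hat\lambda_N-\lambda=-C_N/D_N$, which proves the equivalences in (ii).

The sufficient condition for $H<1/2$ is Kolmogorov's criterion. Lemma \ref{lem:mom} shows that $v_k\lesssim j_k$ if $H\ge1/2$, so in that case $J_\infty=\infty$ suffices by Lemma \ref{lem:SLLN}.

For (iii), note that $j_k\lesssim v_k$ if $H\le1/2$, so then $J_\infty=\infty$ implies $\sigma_\infty=\infty$. Assume $\sigma_\infty=\infty$. By independence, $[C_N]=\max_{k\le N}\alpha_k[F_k]$. If $H\ge1/2$, this is bounded because $\alpha_k\lesssim\mu_k$. If $H<1/2$, then
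\[
[C_N]^2\lesssim\max_{k\le N}\alpha_k^2v_k/\mu_k=o(\sigma_N^2),
\]
because $\mu_k\to\infty$. In both cases $C_N/\sigma_N\xrightarrow{d}\mathcal N(0,1)$ by Lemma \ref{lem:Gauss}(a), and we conclude by \eqref{eq:lin}.

If $\sigma_\infty<\infty$, then $C_N$ converges almost surely and in $L^2$ to a variable $C_\infty$ with non-zero quadratic part. Its fourth cumulant is positive by Lemma \ref{lem:Gauss}(a), and $J_N(\tilde\lambda_N-\lambda)\to-C_\infty$ by \eqref{eq:lin}. The last assertion follows from the convergence of types theorem.
\end{proof}

\begin{Remark}
If $\hat\lambda_N$ is strongly consistent, \eqref{eq:lin} gives $|\hat\lambda_N-\lambda|/|\tilde\lambda_N-\lambda|\simeq J_N/\E D_N$ almost surely. For a zero initial condition this ratio tends to $2H$. Hence Theorem 5.3 of \cite{KS} holds without power growth and without its two further spectral conditions.
\end{Remark}

\subsection{Asymptotics of pathwise GLSE}
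Fix $k$, and write $L=L_{\mu_k}$, $\psi=\psi_{\mu_k}$ and $W(\varphi)=\int\varphi\d B_k^H$. Apply the Gram--Schmidt procedure to a basis of $\mathcal S_{n_k}$, followed by the indicators $1_{[0,t]}$ with $t/T$ rational. This produces an orthonormal basis $\{\varphi_j\}$ of $\cH$ consisting of step functions. Put
\[
\eta_j=W(\varphi_j),\qquad u_j=\int_0^T\varphi_jx_k\d t=\xi_k\langle\psi,\varphi_j\rangle_H+W(L\varphi_j).
\]
For $\mathcal J\subset\N$, let $P$ be the projection onto the closed span of $\{\varphi_j:j\in\mathcal J\}$, and set
\[
G(\mathcal J)=\sum_{j\in\mathcal J}\big(u_j\eta_j-\langle L\varphi_j,\varphi_j\rangle_H\big),\qquad Q(\mathcal J)=\sum_{j\in\mathcal J}u_j^2 .
\]
The variable $G(\mathcal J)$ is the sum of $\xi_kW(P\psi)$ and the centered quadratic form with operator $\frac12(LP+PL^*)$. Both series converge in $L^2(\Omega)$, and
\begin{equation}\label{eq:GQ}
\begin{gathered}
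\E Q(\mathcal J)=\xi_k^2\|P\psi\|_H^2+\|LP\|_\HS^2,\qquad\var Q(\mathcal J)\le4\|L\|^2\,\E Q(\mathcal J),\\
\var G(\mathcal J)=\E Q(\mathcal J)+\tr\big((LP)^2\big)\le2\,\E Q(\mathcal J).
\end{gathered}
\end{equation}
The bound on $\var Q(\mathcal J)$ is Lemma \ref{lem:Gauss}(c).

Write $G_k^*,Q_k^*$ for these variables when $\mathcal J=\{1,\dots,n_k\}$, and $G_k,Q_k$ when $\mathcal J=\N$. By \eqref{eq:basis} and \eqref{eq:trace},
\[
C_N^*=\sum_{k=1}^N\alpha_kG_k^*,\qquad D_N^*=\sum_{k=1}^N\alpha_k^2Q_k^* .
\]
We compare them with $Z_N=\sum_{k\le N}\alpha_kG_k$ and $M_N=\sum_{k\le N}\alpha_k^2Q_k$.

\begin{Proposition}\label{prop:score}
We have $\var G_k=\E Q_k\simeq i_k$. If $I_\infty=\infty$, then almost surely
\[
C_N^*/I_N\to0,\qquad D_N^*/I_N\to1,\qquad M_N/I_N\to1 .
\]
In that case, moreover, $\E(C_N^*-Z_N)^2=o(I_N)$ and $Z_N/\sqrt{I_N}\xrightarrow{d}\mathcal N(0,1)$.
\end{Proposition}

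\begin{proof}
By \eqref{eq:GQ}, \eqref{eq:Lidskii} and Proposition \ref{prop:info}, $\var G_k=\E Q_k\simeq\E Q_k^*\simeq i_k$. Taking $\mathcal J=\{j>n_k\}$ in \eqref{eq:GQ} gives
\[
\var(G_k-G_k^*)\le2\,\E(Q_k-Q_k^*)=o(i_k),
\]
and hence the bound on $C_N^*-Z_N$.

By Lemma \ref{lem:L}, $\alpha_k\|L_{\mu_k}\|\lesssim1$. Thus the variances of $\alpha_kG_k^*$, $\alpha_k^2Q_k^*$ and $\alpha_k^2Q_k$ are all $\lesssim\alpha_k^2i_k=I_k-I_{k-1}$, and Lemma \ref{lem:SLLN} gives the almost sure limits. Finally, $[Z_N]\le\max_k\alpha_k\|L_{\mu_k}\|$ is bounded and $\var Z_N\simeq I_N\to\infty$, so Lemma \ref{lem:Gauss}(a) applies.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
Let $H\in(0,1)$, let the $\xi_k$ be arbitrary, and let the $n_k$ satisfy \eqref{eq:nk}. If $I_\infty=\infty$, then
\[
\lambda_N^*\to\lambda\quad\text{almost surely},\qquad\sqrt{I_N}\,(\lambda_N^*-\lambda)\xrightarrow{d}\mathcal N(0,1).
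\]
The second statement also holds with the observable $D_N^*$ in place of $I_N$.
\end{Theorem}

\begin{proof}
We have $(\Psi_N^*)'(\Lambda)=D_N^*-\sum_{k\le N}\alpha_k^2\Delta_{n_k}'(\mu_k(\Lambda))$, and $\mu_k(\Lambda)\ge\mu_k/2$ for $\Lambda\ge\lambda/2$. Since $1/\mu_k\lesssim i_k$, Lemma \ref{lem:comp} and Proposition \ref{prop:score} give
\begin{equation}\label{eq:slope2}
\sup_{\Lambda\ge\lambda/2}\Big|\frac{(\Psi_N^*)'(\Lambda)}{I_N}-1\Big|\to0,\qquad\frac{\Psi_N^*(\lambda)}{I_N}\to0\qquad\text{almost surely}.
\end{equation}
For large $N$, the function $\Psi_N^*$ therefore has exactly one zero in $[\lambda/2,\infty)$, and this zero is $\lambda_N^*$. By the mean value theorem,
\[
\lambda_N^*-\lambda=-(1+o(1))\,C_N^*/I_N\to0\quad\text{almost surely}.
\]
Proposition \ref{prop:score} now yields
\begin{equation}\label{eq:aslin}
\sqrt{I_N}\,(\lambda_N^*-\lambda)=-Z_N/\sqrt{I_N}+o_\P(1),
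\end{equation}
and with it both limit laws.
\end{proof}

\subsection{Optimality of pathwise GLSE}

\begin{Theorem}\label{thm:opt}
Let $H\in(0,1)$ and let the $\xi_k$ be arbitrary.
\begin{itemize}
\item[(i)] If $I_\infty<\infty$, the laws $\P_\Lambda$, $\Lambda>0$, are mutually equivalent. No sequence of estimators is then consistent at two different values of the parameter.
\item[(ii)] If $I_\infty=\infty$, the model is locally asymptotically normal with rate $I_N^{-1/2}$ and unit information. Let $\ell\ge0$ be bounded, continuous, even and non-decreasing on $[0,\infty)$, and put $\lambda_{N,u}=\lambda+u/\sqrt{I_N}$. Every sequence of estimators $\bar\lambda_N$ based on the first $N$ modes satisfies
\[
\lim_{K\to\infty}\liminf_{N\to\infty}\sup_{|u|\le K}\mathbb E_{\lambda_{N,u}}\,\ell\big(\sqrt{I_N}(\bar\lambda_N-\lambda_{N,u})\big)\ge\int_\R\ell\d\mathcal N(0,1),
\]
and equality holds for $\bar\lambda_N=\lambda_N^*$.
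\end{itemize}
\end{Theorem}

\begin{proof}
Fix $k$ and put $c=\alpha_k(\Lambda-\lambda)$. The sequence $(cu_j)$ is an affine function of $(\eta_j)$ whose linear part is $cL^*$. This operator is Hilbert--Schmidt and has spectral radius zero. By Lemma \ref{lem:Ramer}, $\exp(-cG_k-c^2Q_k/2)$ is a probability density under which the variables $\eta_j+cu_j$ are independent and standard normal.

These variables equal $\int\varphi_j\d b'$, where $b'(t)=B_k^H(t)+c\int_0^tx_k\d s$. By the choice of the basis and by continuity, $b'$ is an fBm under the new measure. Since $\d x_k=-\mu_k(\Lambda)x_k\d t+\d b'$ and the density is a measurable function of $x_k$, we obtain
\begin{equation}\label{eq:LR}
\log\frac{\d\P_\Lambda^N}{\d\P_\lambda^N}=-(\Lambda-\lambda)Z_N-\frac{(\Lambda-\lambda)^2}2M_N .
\end{equation}

If $I_\infty<\infty$, then $Z_N$ and $M_N$ converge almost surely, because $\var G_k=\E Q_k\simeq i_k$. The likelihood ratio thus has a positive limit, and Kakutani's dichotomy for product measures gives equivalence. Convergence in probability is the same under equivalent laws, which proves (i).

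Let $I_\infty=\infty$ and $u_N\to u$. By Proposition \ref{prop:score}, at $\Lambda=\lambda_{N,u_N}$ the expression \eqref{eq:LR} equals
\[
-uZ_N/\sqrt{I_N}-u^2/2+o_\P(1).
\]
This is local asymptotic normality, and the inequality is the H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW}. By \eqref{eq:aslin} and Le Cam's third lemma, $\sqrt{I_N}(\lambda_N^*-\lambda_{N,u_N})$ converges in law to $\mathcal N(0,1)$ under $\P^N_{\lambda_{N,u_N}}$. This holds for every convergent sequence $u_N$, so the risk of $\lambda_N^*$ converges uniformly on $|u|\le K$.
\end{proof}

\begin{Remark}
For a zero initial condition and $H\ne1/2$, the pathwise LSE is inefficient even when it is consistent and asymptotically normal. Let $g(\omega)=1/(1+\omega^2)$, so that $\int fg=Ha_H$ and $\int g^2=\pi/2$. By Lemma \ref{lem:mom},
\[
\frac{j_k^2}{v_ki_k}\to\varrho_H:=\frac{(\int fg)^2}{\int f^2\int g^2},
\]
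with $\varrho_H=0$ for $H\ge3/4$. Since $f$ is not proportional to $g$, we have $\varrho_H<1$. The Cauchy--Schwarz inequality in $k$ gives $\liminf I_N\sigma_N^2/J_N^2\ge1/\varrho_H>1$.
\end{Remark}

\subsection{Example}
Let $\xi_k=0$, $\alpha_k\asymp k^a$ and $\mu_k\asymp k^b$, where $0\le a\le b$ and $b>0$. The theorems above give the following.
\begin{itemize}
\item A consistent estimator exists if and only if $2a+1\ge b$. The pathwise GLSE is then strongly consistent and efficient. Its rate is $N^{-(2a+1-b)/2}$, or $(\log N)^{-1/2}$ in the case of equality.
\item For $H\ge1/2$, the pathwise LSE is consistent if and only if $2a+1\ge2Hb$. For $H<1/2$, it is consistent if and only if $2a+1>b$. In both cases it is then strongly consistent.
\item The pathwise LSE is consistent but not asymptotically normal if and only if $H>1/2$ and $2Hb\le2a+1<\min(4H-1,2)\,b$.
\end{itemize}
Only the second item for $H<1/2$ needs a comment. If $2a+1\ge b$, then $\sigma_N^2/J_N^2\asymp N^{b-2a-1}$ and $\alpha_k^2v_k/J_k^2\asymp k^{b-2a-2}$. If $2a+1<b$, then $J_N^2\lesssim\sigma_N^2I_N\lesssim\sigma_N^2$ by the Cauchy--Schwarz inequality.

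Now take the example of \cite[Section 5.3]{KS}, the heat equation
\[
\d u=(\lambda_1\nabla^2u-\lambda_2u)\d t+\d B^H
\]
with Dirichlet conditions on a smooth bounded domain in $\R^d$.

For the diffusivity $\lambda_1$ we have $a=b=2/d$. Both estimators are strongly consistent and asymptotically normal for all $H$ and $d$. This remains true for every $X_0\in V$: the initial condition only increases $I_N$, $J_N$ and $\sigma_N$, and for $H\le1/2$ it does not change their orders. The conjecture of \cite{KS} therefore holds in all the cases simulated there. For $X_0=0$ and $H>3/4$, the rate improves from $N^{-1/2-4(1-H)/d}$ for $\tilde\lambda_N$ to $N^{-1/2-1/d}$ for $\lambda^*_N$.

For the mean-reversion rate $\lambda_2$ we have $a=0$ and $b=2/d$. With $X_0=0$, the pathwise GLSE is efficient for all $d\ge2$ and all $H$. The pathwise LSE is inconsistent if $d=2$ and $H\ne1/2$, and also if $d=3$ and $H>3/4$. If
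\[
d=3,\qquad 5/8<H\le3/4,
\]
it is strongly consistent but \emph{not} asymptotically normal. Its error then has the exact order $N^{4H/3-1}$, or $1/\log N$ for $H=3/4$.

\begin{Remark}
The computation behind \cite[Theorem 5.2(ii)]{KS} and the rates for $\lambda_2$ listed there treats the series $J_N$ and $\sigma_N^2$ as divergent. This explains why our conclusions differ from those statements when one of the series converges.
\end{Remark}

\section{Robustness of pathwise GLSE}\label{s:rob}

Let $\lambda_N^\varepsilon$ be the pathwise GLSE computed from $x_k+\varepsilon_k$ instead of $x_k$. The $\varepsilon_k$ are arbitrary continuous processes, which may depend on the noise in any way. Put
\[
\rho_k^2=\frac{n_k}{\mu_k}\big(|\delta\varepsilon_k|_{n_k}^2+\mu_k^2|U\varepsilon_k|_{n_k}^2\big).
\]

\begin{Theorem}\label{thm:rob}
Let $I_\infty=\infty$. If $\sum_{k\le N}\rho_k^2=o(I_N)$ almost surely, then $\lambda_N^\varepsilon\to\lambda$ almost surely. If $\sum_k\rho_k^2<\infty$ almost surely, then also $\sqrt{I_N}(\lambda_N^\varepsilon-\lambda)\xrightarrow{d}\mathcal N(0,1)$.
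\end{Theorem}

\begin{proof}
Denote the perturbed versions of $C_N^*$ and $D_N^*$ by $C_N^\varepsilon$ and $D_N^\varepsilon$. Let $r_k=\delta\varepsilon_k+\mu_kU\varepsilon_k$. Since $n_k\gtrsim\mu_k\gtrsim\alpha_k$,
\[
|r_k|_{n_k}\lesssim\rho_k,\qquad\alpha_k|U\varepsilon_k|_{n_k}\le\alpha_k(\mu_kn_k)^{-1/2}\rho_k\lesssim\rho_k .
\]
By the triangle inequality, $|\sqrt{D_N^\varepsilon}-\sqrt{D_N^*}|^2\lesssim\sum_{k\le N}\rho_k^2$. Hence $D_N^\varepsilon/I_N\to1$ almost surely. Next,
\begin{align*}
|C_N^\varepsilon-C_N^*|&=\Big|\sum_{k=1}^N\alpha_k\big(\langle Ux_k,r_k\rangle_{n_k}+\langle U\varepsilon_k,\delta B_k^H+r_k\rangle_{n_k}\big)\Big|\lesssim\sum_{k=1}^N(w_k\rho_k+\rho_k^2),
\end{align*}
where $w_k^2=\alpha_k^2Q_k^*+\alpha_k^2|\delta B_k^H|_{n_k}^2/(\mu_kn_k)$. The variable $|\delta B_k^H|^2_{n_k}$ is chi-squared with $n_k$ degrees of freedom. Thus the mean and the variance of $w_k^2$ are $\lesssim\alpha_k^2i_k$, and Lemma \ref{lem:SLLN} gives $\sum_{k\le N}w_k^2=O(I_N)$ almost surely.

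By the Cauchy--Schwarz inequality, $C_N^\varepsilon-C_N^*=o(I_N)$. So \eqref{eq:slope2} holds for the perturbed function, and
\[
\lambda_N^\varepsilon-\lambda=-(1+o(1))\,C_N^\varepsilon/I_N\to0\quad\text{almost surely}.
\]
If $\sum_k\rho_k^2<\infty$, apply the Cauchy--Schwarz inequality only to the terms with $k>K$, and let first $N$ and then $K$ tend to infinity. This gives $C_N^\varepsilon-C_N^*=o(\sqrt{I_N})$ almost surely, and the limit law follows from Proposition \ref{prop:score}.
\end{proof}

The following bound converts the hypothesis into conditions on ordinary norms.

\begin{Lemma}\label{lem:eig}
For $v\in\R^n$ we have $|v|_n^2\lesssim n^{1+p}\sum_jv_j^2$, uniformly in $n$. Consequently,
\[
|Ux|_n^2\lesssim n^p\|x\|^2_{L^2(0,T)},\qquad|\delta x|_n^2\lesssim n^{2+p}\|x\|_\infty^2 .
\]
\end{Lemma}

\begin{proof}
We show that the smallest eigenvalue of $\Sigma_n$ is $\gtrsim n^{-1-p}$. The matrix $(n/T)^{2H}\Sigma_n$ is Toeplitz with the spectral density $s_H$ of \eqref{eq:fgn}. For $H\ge1/2$ this density is bounded away from zero, and $2H=1+p$.

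Let $H<1/2$, and let $\varphi\in\mathcal S_n$ take the values $c_j$ on the cells. Since $|\hat\varphi|^2\le T\|\varphi\|_{L^2}^2$, we have $\int_{|\omega|>1/T}|\hat\varphi|^2\d\omega\ge(2\pi-2)\|\varphi\|^2_{L^2}$. By \eqref{eq:norm},
\[
c^\top\Sigma_nc=\|\varphi\|_H^2\gtrsim\|\varphi\|_{L^2}^2=\frac Tn\sum_jc_j^2 .\qedhere
\]
\end{proof}

\begin{Corollary}\label{cor:rob}
Let $\alpha_k\asymp\mu_k$ and $n_k=\lceil(\alpha_k+\beta_k)\log(2+\alpha_k+\beta_k)\rceil$.
\begin{itemize}
\item[(i)] If $\|\varepsilon_k\|_\infty=O(\mu_k^{-\theta})$ almost surely for some $\theta>\max(H,1/2)$, then $\lambda_N^\varepsilon$ is strongly consistent.
\item[(ii)] Suppose that the observed modes solve \eqref{eq:modes} with an additional unknown random drift $g_k(t)\d t$. If $\sup_k\|g_k\|_{L^2(0,T)}<\infty$ almost surely, the pathwise GLSE is strongly consistent. If
\[
\sum_k\mu_k^{2\theta}\|g_k\|_{L^2(0,T)}^2<\infty\quad\text{almost surely for some }\theta>(H-1/2)_+,
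\]
it also has the limit law of Theorem \ref{thm:main}.
\end{itemize}
\end{Corollary}

\begin{proof}
Here $I_N\gtrsim\sum_{k\le N}\mu_k$, so $\rho_k^2=o(\mu_k)$ suffices for strong consistency. In case (i), Lemma \ref{lem:eig} gives $\rho_k^2=O(\mu_k^{2+p-2\theta}\log^4(2+\mu_k))=o(\mu_k)$.

In case (ii), $\varepsilon_k(t)=\int_0^t\e^{-\mu_k(t-s)}g_k(s)\d s$. Thus $\mu_k\|\varepsilon_k\|_{L^2}\le\|g_k\|_{L^2}$ and $\delta\varepsilon_k=U(g_k-\mu_k\varepsilon_k)$. Lemma \ref{lem:eig} gives $\rho_k^2\lesssim\mu_k^p\log^2(2+\mu_k)\|g_k\|_{L^2}^2$. Both claims follow, since $p<1$ and $p<2\theta$.
\end{proof}

For $H\ge1/2$, the threshold $\mu_k^{-H}$ in (i) is the order of the standard deviation of the mode itself.

\begin{Remark}
Part (ii) applies to the semilinear equation
\[
\d u=(\lambda\nabla^2u+F(u))\d t+\d B^H
\]
on $(0,1)$ with Dirichlet conditions, where $u(0)\in L^2(0,1)$, $H>1/4$, and $F:\R\to\R$ is an unknown Lipschitz function with $F(0)=0$. Choose $\theta\ne1/4$ with $(H-\frac12)_+<\theta<\min(H-\frac14,\frac12)$.

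By Lemma \ref{lem:mom}, the solution of the linear equation lies in $L^2(0,T;\operatorname{Dom}(-A)^\theta)$. The mild solution $u$ exists in $L^2(0,T;V)$ by the contraction principle. It has the same regularity as the linear solution, because $\mu_k\|\varepsilon_k\|_{L^2}\le\|g_k\|_{L^2}$. The space $\operatorname{Dom}(-A)^\theta$ is the Sobolev--Slobodeckij space $W_0^{2\theta,2}(0,1)$, on which $F$ acts with a linear bound. The condition in (ii) therefore holds, and the pathwise GLSE has the same limit law as in the linear model. If $u(0)=0$, this reads
\[
N^{3/2}(\lambda_N^*-\lambda)\xrightarrow{d}\mathcal N\big(0,\,6\lambda/(\pi^2T)\big).
\]
\end{Remark}

\section{Conclusions}\label{s:concl}

The pathwise LSE is consistent exactly when $\sigma_N/J_N\to0$, and it is then asymptotically normal exactly when $\sigma_N\to\infty$. Weighting the residuals by the covariance of the noise on a finite grid keeps the estimator pathwise and makes it optimal. The pathwise GLSE is strongly consistent whenever the parameter can be estimated consistently at all, and it attains the local asymptotic minimax bound for every Hurst index and every deterministic initial condition.

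The price is computational, since the $k$-th mode requires the inverse of a Toeplitz matrix whose order slightly exceeds that of $\mu_k$. We have assumed throughout that $H$ is known and that the linear part of the equation is diagonalizable. Joint estimation of $H$ from discrete data and non-diagonalizable equations are not treated here.

\appendix

\section{Elements from Gaussian analysis}

A centered random variable in the sum of the first two Wiener chaoses can be written as
\[
Y=\sum_j\big(m_j\eta_j+\nu_j(\eta_j^2-1)\big),
\]
with independent standard normal $\eta_j$ and $m,\nu\in\ell^2$. We put $[Y]=\max_j|\nu_j|$. The following facts are standard, see \cite{NP}.

\begin{Lemma}\label{lem:Gauss}
Let $Y$ and $Y_N$ be variables of this form.
\begin{itemize}
\item[(a)] If $[Y]>0$, the fourth cumulant of $Y$ is positive. If $[Y_N]^2=o(\var Y_N)$, then $Y_N/\sqrt{\var Y_N}\xrightarrow{d}\mathcal N(0,1)$.
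\item[(b)] For $q\ge2$, $\E|Y|^q\le C_q(\E Y^2)^{q/2}$. Hence $Y_N\to0$ in probability if and only if $\E Y_N^2\to0$.
\item[(c)] If $Z$ is a Gaussian vector in a Hilbert space with covariance operator $R$, then $\var\|Z\|^2\le4\|R\|\,\E\|Z\|^2$.
\end{itemize}
\end{Lemma}

\begin{proof}
The cumulant of $Y$ of order $q\ge2$ is
\[
2^{q-1}(q-1)!\sum_j\nu_j^q+2^{q-3}q!\sum_jm_j^2\nu_j^{q-2}.
\]
Its absolute value is at most $C_q[Y]^{q-2}\var Y$, and (a) follows by the method of moments. Part (b) is hypercontractivity together with the Paley--Zygmund inequality. Part (c) follows from $\var\|Z\|^2=2\tr R^2+4\langle R\,\E Z,\E Z\rangle$.
\end{proof}

\begin{Lemma}\label{lem:SLLN}
Let $Y_k$ be independent and centered, and let $0=b_0<b_1<b_2<\dots\to\infty$. If $\var Y_k\lesssim b_k-b_{k-1}$, then $b_N^{-1}\sum_{k\le N}Y_k\to0$ almost surely.
\end{Lemma}

\begin{proof}
For $k\ge2$ we have $(b_k-b_{k-1})/b_k^2\le1/b_{k-1}-1/b_k$, so Kolmogorov's criterion applies.
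\end{proof}

The last lemma is the affine case of the Ramer--Kusuoka change of variables formula \cite{UZ}. The Carleman--Fredholm determinant $\det_2(\Id+K)$ in that formula equals one here, because $K$ has no non-zero eigenvalue.

\begin{Lemma}\label{lem:Ramer}
Let $\eta=(\eta_j)$ be independent standard normal variables, let $m\in\ell^2$, and let $K$ be a Hilbert--Schmidt operator on $\ell^2$ with spectral radius zero. Put $u=m+K\eta$. Then
\[
\exp\Big(-\sum_j(u_j\eta_j-K_{jj})-\frac12\sum_ju_j^2\Big)
\]
is a probability density under which the $\eta_j+u_j$ are independent and standard normal.
\end{Lemma}

\end{document}
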